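# Misspecified Linear Reinforcement Learning: A Sharp Trade-off Between Deviation and Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision problems with $H$ stages and $A$ actions whose optimal action values lie within $\epsilon$ of a linear function of $d$ known features. For $H=1$, the misspecified linear bandit, a learner either ignores the features and pays for all $A$ arms, or uses them and loses about $\epsilon\sqrt d$. We determine the corresponding trade-off for every horizon. When $d$ is superpolynomial in $H\log A$, one explicit formula bounds the minimax loss from both sides, up to fixed polynomial factors and the replacement of $d$ by $d^{1\pm o(1)}$. The upper bound uses ordinary episodes and no knowledge of $\epsilon$. The lower bound allows known transitions and a simulator.

The resulting sample complexity is a staircase. A deviation $\epsilon=d^{-\kappa}$, with $2\kappa$ not an integer, costs $A^{(1+o(1))H/\lceil2\kappa\rceil}$ episodes, and this holds already for polynomially large $d$. As $\epsilon\to0$ the staircase levels off at $\exp\big((1+o(1))\sqrt{2H\log A\log d}\big)$. Under a fixed discount factor the complexity becomes polynomial in $d$, and we identify the leading term of its degree.

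## 1 Introduction

Linear features let a learner judge options that it has never tried. Ghosh, Chowdhury and Gopalan (2017) asked what such features are worth when they are inexact. They showed that a single arm off the linear model can force linear regret on a bandit algorithm that is optimal for linear models. They proposed to choose, from data, between a method that trusts the features (OFUL) and one that ignores them (UCB). Later work found the price of trust: extrapolating from a few arms multiplies a uniform deviation $\epsilon$ by about $\sqrt d$ (Lattimore, Szepesvári and Weisz 2020).

The question matters most when decisions are sequential, because ignoring the features then costs $A^H$ episodes. Du et al. (2020) proved that this cost is unavoidable once the optimal action values deviate from linearity by about $\sqrt{H\log A/d}$. Their bound is vacuous for $\epsilon\le d^{-1/2}$. At the other extreme, extrapolating at every stage compounds the factor $\sqrt d$ and tolerates only $\epsilon\approx d^{-H/2}$.

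This leaves two questions. (a) How many episodes does each deviation in between require? (b) Can one learner attain that number without being told the deviation?

| Deviation | Stages at which the learner extrapolates | Episodes, necessary and sufficient |
|---|---|---|
| $d^{-1/2}\ll\epsilon\ll1$ | $0$ | $A^{H}$ |
| $d^{-1}\ll\epsilon\ll d^{-1/2}$ | $1$ | $A^{H/2}$ |
| $d^{-(k+1)/2}\ll\epsilon\ll d^{-k/2}$ | $k$ | $A^{H/(k+1)}$ |
| $\epsilon=0$ | about $\sqrt{2H\log A/\log d}$ | $\exp\sqrt{2H\log A\log d}$ |

*Table 1: Episodes needed for a small constant loss without discounting, up to a factor $1+o(1)$ in the exponent. Corollary 1 gives the precise conditions.*

**Overview of results.**

1. We prove a lower bound on the loss in terms of the deviation, the horizon, the number of actions and the sample size (Theorem 1). The bandit factor $\sqrt d$ is paid, almost in full, once for each stretch of stages that is too long to search exhaustively.

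2. We give a learner that meets this bound without knowing $\epsilon$ (Theorem 2). It interleaves the two bandit strategies: it extrapolates at a few stages and searches exhaustively between them.

3. We deduce Table 1 and its discounted counterpart (Corollaries 1 and 2).

**Related work.** Van Roy and Dong (2019) and Lattimore, Szepesvári and Weisz (2020) studied the factor $\sqrt d$ in bandits. The latter also gave an efficient planner when the values of *all* policies are nearly linear. We assume this only of the optimal values. Foster et al. (2020) adapt to unknown deviations in contextual bandits, and Maran and Szepesvári (2026) reduce the amplification for structured kernels.

For exact features, Weisz, Amortila and Szepesvári (2021) proved an exponential lower bound with exponentially many actions, and a $d^{O(H)}$ upper bound. Weisz, Szepesvári and György (2022) obtained $2^{\Omega(r)}$ with $r=\min(d^{1/4},H^{1/2})$ actions. They left open the case of a fixed number of actions and random transitions, which our bounds include. Kane et al. (2023) gave an $\exp(\tilde O(\sqrt H))$ algorithm for deterministic transitions. None of these works determines the dependence on $\epsilon$ below $d^{-1/2}$.

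Several ingredients are borrowed.

- The lower bound uses the geometrically shrinking values of Weisz, Amortila and Szepesvári, and the rounds of guessing of Weisz, Szepesvári and György. Like Du et al., it uses a low-rank approximation of the identity matrix, here from a small-bias set (Naor and Naor 1993). The step that recovers the full factor $\sqrt d$ per round is Lemma 3.
- In the upper bound, extrapolating only once per block of stages goes back to Kane et al. We also use the random-trajectory estimates of Kearns, Mansour and Ng (1999), optimal designs as in Lattimore, Szepesvári and Weisz, and spanning sets of expected features as in Mhammedi et al. (2023).
- Winnicki et al. (2021) observed that lookahead can offset extrapolation error in discounted problems.

## 2 Setup & Preliminaries

An instance has disjoint finite state sets for the stages $h=1,\dots,H$, an initial distribution, $A\ge2$ actions, Markov transitions and random rewards in $[0,1]$. For a discount factor $\gamma\in(0,1]$, the value of a policy is $J(\pi)=\mathbb E_\pi\sum_h\gamma^{h-1}r_h$. The optimal values satisfy
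$$Q^*(s,a)=\mathbb E[r+\gamma V^*(s')\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a),$$
with $V^*=0$ after stage $H$. Each pair $(s,a)$ has a feature vector $\phi(s,a)\in\mathbb R^d$ of Euclidean norm at most $1$.

**Definition 1 (Deviation).** An instance has deviation at most $\epsilon\in[0,1]$ if there are vectors $\theta_h$ with $\|\theta_h\|_2\le H\sqrt d$ such that
$$|Q^*(s,a)-\langle\phi(s,a),\theta_h\rangle|\le\epsilon$$
for every stage $h$ and every pair $(s,a)$ at that stage.

The learner plays $n\ge1$ episodes and sees the features of all actions at the states it visits. It then returns a policy $\hat\pi$, whose *loss* is $\max_\pi J(\pi)-J(\hat\pi)$. Let $\mathcal L(n)$ be the minimax expected loss over instances of deviation at most $\epsilon$. Let $n^*(\delta)$ be the least $n$ with $\mathcal L(n)\le\delta$.

**Definition 2 (Schedule).** A schedule is a depth $G\in\{0,\dots,H\}$ together with a set of *cuts* in $\{1,\dots,G\}$. The other stages up to $G$ are *search stages*. Let $k(h)$ be the number of cuts at or before $h$. Let $\ell(h)$ be $h$ minus the last such cut, or $h$ if there is none. The *cost* of the schedule is the largest of the following terms:
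$$\underbrace{\gamma^{h-1}d^{k(h)/2}\,\epsilon}_{\text{deviation, }h\le G},\qquad
\underbrace{\gamma^{h-1}d^{k(h)/2}\sqrt{A^{\ell(h)}/n}}_{\text{sampling, }h\le G},\qquad
\underbrace{\gamma^{G}d^{k(G)/2}}_{\text{truncation, only if }G<H}.$$
We write $\Psi(d,n)$ for the least cost of a schedule, allowing real $d\ge1$ and $n>0$.

Thus each stage contributes its deviation and its sampling error, multiplied by $\sqrt d$ for every cut up to that stage. Taking $G=0$ shows that $\Psi\le1$. For $H=1$ the other two schedules cost $\max(\epsilon,\sqrt{A/n})$ and $\sqrt d\max(\epsilon,n^{-1/2})$. They correspond to the two bandit strategies above.

## 3 Lower Bound for Arbitrary Learners under Deviation

Our first result says that no learner does much better than the best schedule.

**Theorem 1.** *Let $p=H\lceil\log_2A\rceil$. Let $q\ge4$ be an even integer with $d\ge(5p)^{(q+3)^2}$, and put $D=d^{(q-2)/(q+2)}$. Then*
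$$\mathcal L(n)\ \ge\ \tfrac1{100}\,\Psi(D,Hn).$$
*This holds even if the learner knows all transitions and features and may make $Hn$ adaptive reward queries at arbitrary state-action pairs. The hard instances use the same $\theta_h$ at every stage.*

If $\log d/\log(5p)\to\infty$, we may let $q\to\infty$, so that $D=d^{1-o(1)}$. The full proof is in the appendix.

**Proof sketch.** The horizon is divided into rounds. In each round the agent spells out a guess $y$ of a secret string $w$, one symbol per action. The value of the guess is roughly $K(y\oplus w)^q$, where $K(0)=1$ and $|K|\le\eta$ elsewhere. This needs about $\eta^{-2q}$ features. A tiny penalty for each wrong bit makes the correct next symbol optimal even after earlier mistakes, which keeps the intermediate values linear.

On $[-\eta,\eta]$, the convex function $x^q$ is an average of maxima of two affine functions with slopes of order $\eta^{q-1}$. A random transition supplies the average, and one binary decision supplies the maximum. After a wrong guess the game therefore restarts at a scale of about $\eta^q\approx d^{-1/2}$.

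The secret shows in the rewards only after a correct guess, or at the very end. By then the scale is below the deviation or below the noise. A change of measure completes the argument.

***Remark:*** Returning the policy of a uniformly random episode turns cumulative regret into loss. So Theorem 1 also bounds the regret over $n$ episodes from below by $n\Psi(D,Hn)/100$.

## 4 A Learning Algorithm Robust to Unknown Deviation

The algorithm treats each cut as a misspecified linear bandit. The arms, called *probes*, are ways of reaching the cut and acting there. The mean of an arm is measured by searching as far as the next cut.

We use the following consequence of the Kiefer–Wolfowitz theorem and the Cauchy–Schwarz inequality (Kiefer and Wolfowitz 1960; Lattimore and Szepesvári 2020, Theorem 21.1).

> Every finite nonempty $X\subset\mathbb R^d$ has a subset $X^\circ$ of at most $d^2$ points, a *core*, such that $\max_{x\in X}|\langle x,v\rangle|\le\sqrt d\max_{x\in X^\circ}|\langle x,v\rangle|$ for all $v$.

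Here and in the analysis of the algorithm, we multiply the rewards and features at stage $h$ by $\gamma^{h-1}$. This removes the discount, multiplies $Q^*$ and $V^*$ by the same factor, and preserves the loss. For sufficiently large absolute constants $C_1$ and then $C$, set
$$n'=\frac{n}{CH^5d^5\log^2(2Hdn)},\qquad\Lambda=C_1Hd\log(2Hdn),\qquad m=\lceil144H^2d^2\Lambda n'\rceil .$$
If $n'<1$, the learner returns any policy.

Let $\Theta$ be a $1/n$-net inside the ball of radius $H\sqrt d$, of size at most $(3Hn\sqrt d)^d$. For $v\in\mathbb R^d$, let $V_v(s)=\max_a\langle\phi(s,a),v\rangle$, and let $\pi_v(s)$ be the first maximizing action.

Given a schedule, we fix the decision rules for stages $i=1,\dots,G$ in order, with fresh data for each. Suppose the rules before stage $i$ are fixed. Let $h_1<\dots<h_k$ be the cuts in $[i,G]$, and put $h_0=i$ and $h_{k+1}=G+1$. *Block* $j$ consists of the stages $h_j\le h<h_{j+1}$, so block $0$ is empty if $i$ is a cut. Let $\Pi_j$ be the set of ways to assign a rule $\pi_\theta$, $\theta\in\Theta$, to each search stage of block $j$.

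### Step 1: Selection of probes

The initial probe $u_0$ follows the fixed rules before stage $i$ and has indicator $I_{u_0}=1$. Put $U_0^\circ=\{u_0\}$ and proceed through $j=0,\dots,k$.

For each $u\in U_j^\circ$, play $m$ episodes that follow $u$ and then act uniformly at random. These episodes give estimates of expectations $\mathbb E_{u,\pi}$ under "follow $u$, then $\pi$", for all $\pi\in\Pi_j$ at once. A reward or state observed after $l$ uniform actions gets weight $A^l$ if those actions agree with $\pi$, and weight $0$ otherwise. Hats denote the resulting sample averages.

If $j<k$, let $U_{j+1}$ consist of all triples $u'=(u,\pi,v)$ with $u\in U_j^\circ$, $\pi\in\Pi_j$ and $v\in\Theta-\Theta$. This probe follows $u$, then $\pi$, and then plays $\pi_v(s)$ at the state $s$ of stage $h_{j+1}$. Its indicator and feature vector are
$$I_{u'}=\mathbf 1\{V_v(s)>0\},\qquad x(u')=\mathbb E_{u,\pi}\big[I_{u'}\,\phi(s,\pi_v(s))\big].$$
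Let $U_{j+1}^\circ$ be a set of at most $d^2$ probes whose estimates form a core of $\{\hat x(u'):u'\in U_{j+1}\}$.

### Step 2: Fitting at the cuts

For $u\in U_j^\circ$, $\pi\in\Pi_j$ and a function $V$ on states, define
$$W_u(\pi,V)=\mathbb E_{u,\pi}\Big[I_u\Big(\sum_{h\in\text{block }j}r_h+V(s_{h_{j+1}})\Big)\Big].$$
Put $\hat V_{k+1}=0$. For $j=k,\dots,1$, compute
$$\hat\mu(u)=\max_{\pi\in\Pi_j}\hat W_u(\pi,\hat V_{j+1}),\qquad
\hat\theta_j\in\arg\min_{\theta\in\Theta}\max_{u\in U_j^\circ}|\langle\hat x(u),\theta\rangle-\hat\mu(u)|,\qquad\hat V_j=V_{\hat\theta_j}.$$

### Step 3: Decision

If $i$ is a cut, adopt the rule $\pi_{\hat\theta_1}$ at stage $i$. Otherwise adopt the stage-$i$ rule of a policy that maximizes $\hat W_{u_0}(\pi,\hat V_1)$ over $\Pi_0$.

**Algorithm 1 (Search and Extrapolate)**

1. For each guess $\bar\epsilon\in\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$, choose a schedule of least cost for the parameters $(4d,n',\bar\epsilon)$. Break ties by least depth.
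2. For each of these schedules, build a policy by running Steps 1–3 for $i=1,\dots,G$. The policy acts arbitrarily after stage $G$.
3. Play each policy for $m$ fresh episodes, and return the one with the highest average return.

## 5 Loss Analysis

**Theorem 2 (Loss of Algorithm 1).** *Algorithm 1 plays at most $n$ episodes and does not use $\epsilon$. For all $d,H,A,\gamma$, its expected loss on every instance of deviation at most $\epsilon$ is at most $61H^3\Psi(4d,n')$. Hence, under the hypothesis of Theorem 1,*
$$\frac1{100}\,\Psi\big(d^{\frac{q-2}{q+2}},\,Hn\big)\ \le\ \mathcal L(n)\ \le\ 61H^3\,\Psi\Big(4d,\ \frac n{CH^5d^5\log^2(2Hdn)}\Big).$$

**Implication.** Without discounting, $k$ cuts split the horizon into $k+1$ searches. Later searches must be more accurate, so they should be shorter. Balancing their costs leads to
$$S(d,\epsilon)=\min\big\{A^{H/(k+1)}d^{k/2}\ :\ k\in\{0,1,2,\dots\},\ \epsilon d^{k/2}\le1\big\}.$$

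**Corollary 1 (No discounting).** *Let $\gamma=1$, $0<\delta<1/100$ and $61H^3\epsilon\le\delta$. Under the hypothesis of Theorem 1,*
$$\frac{S(D,\epsilon)}{AH}\ \le\ n^*(\delta)\ \le\ (AHd/\delta)^{O(1)}\,S(4d,\,61H^3\epsilon/\delta).$$
*Now fix $A$ and $\delta$, and let $H\to\infty$ with $\log d=o(H)$.*

*(a) Let $\epsilon=d^{-\kappa}$, where $\kappa>0$ is fixed and $2\kappa$ is not an integer. There is a constant $C_\kappa$ such that, if $d\ge H^{C_\kappa}$,*
$$n^*(\delta)=A^{(1+o(1))H/\lceil2\kappa\rceil}.$$

*(b) Suppose $\log d/\log H\to\infty$ and $\log(1/\epsilon)/\log d\to\infty$, where $\epsilon=0$ is allowed. Put $z_*=\sqrt{\frac12H\log A\log d}$ and $z=\min\{\log(1/\epsilon),z_*\}$. Then*
$$\log n^*(\delta)=(1+o(1))\,\big(z+z_*^2/z\big).$$

So each factor $\sqrt d$ of accuracy in the features buys one more cut. Improvements between two steps of the staircase leave the exponent unchanged. Below $\epsilon=e^{-z_*}$, the exponent is the same as for exact features, namely $\sqrt{2H\log A\log d}$.

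With discounting, a long enough search cancels the factor $\sqrt d$ of the next cut.

**Corollary 2 (Discounting).** *Fix $A$, $\gamma<1$ and $c>0$, and put $\beta=\log A/\log(1/\gamma)$. Let $d\to\infty$ with $H=d^{o(1)}$ and $H/\log d\to\infty$. If $\delta=d^{-c}$ and $0\le61H^3\epsilon\le\delta$, then*
$$d^{\,\beta\min(c,1/2)-o(1)}\ \le\ n^*(\delta)\ \le\ \delta^{-2}\,d^{\,\beta\min(c,1/2)+5+o(1)}.$$

For $\gamma$ near $1$ the term in $\beta$ dominates both exponents. It stops growing once the target loss falls below $d^{-1/2}$, which is where extrapolation begins to help.

## 6 Conclusion and Future Work

In a bandit, the learner decides once whether to trust inexact features. Over a horizon it decides at which stages to trust them, and the best such schedule is nearly minimax.

Three gaps remain. The lower bound needs $d$ to be a large power of $H\log A$, and the two bounds differ by fixed polynomial factors, so small problems are not settled. Algorithm 1 enumerates nets, and we do not know whether its sample exponent can be matched in running time. Finally, adapting to $\epsilon$ is cheap here because only the returned policy is scored. The lower bound of Ghosh, Chowdhury and Gopalan suggests that adaptation costs more under cumulative regret.

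# Appendix

## Auxiliary Lemmas for the Lower Bound (Theorem 1)

Put $\eta=d^{-1/(2q+4)}$ and $\rho=\eta^{q-2}=D^{-1/2}$. The hypothesis of Theorem 1 gives
$$\eta^{-2}\ge(5p)^{q+3},\qquad\text{and hence}\qquad\rho\le5^{-7},\quad6q\eta+p\eta^2\le1.\tag{1}$$

Fix stages $0=h_0<h_1<\dots<h_R\le H$. *Round* $j$ consists of the stages $h_{j-1}<h\le h_j$. Let $A_h=\lfloor A/2\rfloor$ if $h$ is the first stage of one of the rounds $2,\dots,R$, and let $A_h=A$ otherwise. A *symbol* for stage $h$ is an element of $\{0,\dots,A_h-1\}$. A *secret* $w$ is a choice of one symbol $w_h$ for each stage. Writing symbols with $\lceil\log_2A\rceil$ bits makes $w$ a point of $\{0,1\}^p$. The functions of $w$ below are defined on this whole cube.

Let $M=\lceil2(p+1)/\eta^2\rceil\le5p/\eta^2$. There are $\alpha_1,\dots,\alpha_M\in\{0,1\}^p$ such that
$$K(x)=\frac1M\sum_{i=1}^M(-1)^{\alpha_i\cdot x}\quad\text{satisfies}\quad K(0)=1,\qquad|K(x)|\le\eta\ \text{ for }x\ne0.$$
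Indeed, by Hoeffding's inequality a uniformly random choice fails with probability at most $2^{p+1}e^{-M\eta^2/2}<1$.

A *report ending at $h$* is a sequence $y$ of symbols for the stages from the start of the round of $h$ up to $h$. Let $y\oplus w\in\{0,1\}^p$ be the bitwise difference of $y$ and $w$ on these stages, padded with zeros. Let $|y\oplus w|$ be its Hamming weight. We say that $y$ *matches* $w$ if $y\oplus w=0$. The empty report matches every $w$.

Let $\chi_{i,h}(w)$ be the character $(-1)^{\alpha_i\cdot w}$ with the inner product restricted to the bits of those same stages. Then $K(y\oplus w)$ is an average of the $M$ functions $\pm\chi_{i,h}(w)$, with signs that depend on $y$.

Let $\mathcal X$ consist of the constant $1$, the $p$ single-bit characters and all $\chi_{i,h}$. A *literal* is a function $(1\pm\chi)/2$ with $\chi\in\mathcal X$. Literals take values in $\{0,1\}$ and include both constants. Let $\mathcal G$ be their convex hull. For $g\in\mathcal G$ and a report $y$, define
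$$F_{g,y}(w)=g(w)\,K(y\oplus w)^q-\eta^q\,|y\oplus w|.$$
If $y$ matches $w$, then $F_{g,y}(w)=g(w)\in[0,1]$.

**Lemma 1 (Dimension).** *The constants and all the functions $F_{g,y}$ lie in the span of at most $d$ characters.*

*Proof.* It suffices to take $\mathcal X$ and all products $\chi\,\chi_{i_1,h}\cdots\chi_{i_q,h}$ with $\chi\in\mathcal X$. We have $|\mathcal X|\le1+p+HM\le2pM$. By (1), the number of characters is at most
$$2pM(1+HM^q)\le4p^2M^{q+1}\le(5p)^{q+3}\eta^{-2(q+1)}\le\eta^{-2(q+2)}=d.\qquad\square$$

**Lemma 2 (The correct symbol is optimal).** *Let $w$ be a secret. Let $y$ be a report, possibly empty, whose round continues with stage $h$. Then $\max_aF_{g,ya}(w)=F_{g,y}(w)$, where $a$ ranges over the symbols for stage $h$.*

*Proof.* Appending $a=w_h$ leaves $y\oplus w$ unchanged, which gives equality. Any other symbol makes the difference nonzero and adds at least $1$ to its weight. Since $0\le g\le1$ and $q$ is even, in that case
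$$F_{g,ya}(w)\le\eta^q-\eta^q(|y\oplus w|+1)\le F_{g,y}(w).\qquad\square$$

**Lemma 3 (Contraction).** *For every $g\in\mathcal G$ and nonempty report $y$, there is a finitely supported random tuple $(g_0,c_0,g_1,c_1)$, with $g_b\in\mathcal G$ and $c_b\in[0,1]$, such that*
$$F_{g,y}(w)=\rho\;\mathbb E\max_{b\in\{0,1\}}\big(g_b(w)-c_b\big)$$
*for every $w$ that $y$ does not match. The law of the tuple does not depend on $w$. In particular, $|F_{g,y}(w)|\le\rho$ for these $w$.*

*Proof.* Draw independently a uniform sign $\sigma$, a literal $Z$ with $\mathbb EZ=g$, and a number $\tau\in[0,\eta]$ with density $(q-1)\tau^{q-2}/\eta^{q-1}$. Put $\nu=2q\eta^{q-1}$. For $|x|\le\eta$,
$$\nu\,\mathbb E(\sigma x-\tau)_+=q(q-1)\int_0^{|x|}\tau^{q-2}(|x|-\tau)\,d\tau=x^q.$$
We need this identity only for the finitely many values of $K$ in $[-\eta,\eta]$. By Carathéodory's theorem, we may therefore replace $\tau$ by a finitely supported variable on $[0,\eta]$.

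For $|x|\le\eta$ we also have
$$Z(w)\,(\sigma x-\tau)_+=\big(\sigma x-\tau-\eta+\eta Z(w)\big)_+,$$
because both sides vanish when $Z(w)=0$. If $y$ does not match $w$, we may take $x=K(y\oplus w)$. This gives $F_{g,y}(w)=\mathbb E\max_bf_b(w)$, where
$$f_b(w)=b\,\nu\big(\sigma K(y\oplus w)-\tau-\eta+\eta Z(w)\big)-\eta^q|y\oplus w|.$$

Now $(1+\sigma K(y\oplus w))/2$ is an average of literals. Also, if $y$ has $p'\le p$ bits, then $p'-|y\oplus w|$ is a sum of $p'$ literals. So $f_b$ is a nonnegative combination of literals minus a nonnegative constant. By (1), the total weight and the constant are each at most
$$3\nu+p\eta^q=(6q\eta+p\eta^2)\rho\le\rho.$$
Assigning the unused weight to the zero literal gives $f_b=\rho(g_b-c_b)$ with $g_b\in\mathcal G$ and $c_b\in[0,1]$. $\square$

## Proof of Theorem 1

Put $N=Hn$ and $t=\Psi(D,N)\in(0,1]$. A learner that knows the transitions can simulate $n$ episodes with $N$ reward queries, so we consider only such learners.

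Suppose first that $\epsilon\ge t$. Take $2N$ equally likely initial states and zero features. In each initial state, one action is chosen independently and uniformly to pay $t$. All other rewards are zero. The deviation is at most $\epsilon$. At least half of the initial states are never queried, and in those the learner errs with probability at least $1/2$. Its expected loss is therefore at least $t/4$. From now on assume $\epsilon<t$.

**Choice of the rounds.** Build a schedule by scanning $h=1,\dots,H$. Suppose the cuts before $h$ are $h_1<\dots<h_j$, with $h_0=0$, and put $b_h=\gamma^{h-1}D^{j/2}$.

- If $b_h<t$, stop and set $G=h-1$.
- Otherwise, make $h$ a cut exactly when $b_h\sqrt{A^{h-h_j}/N}\ge t$.

If the scan never stops, set $G=H$.

This schedule has cost at least $t$. Its truncation term, if any, is below $t$, and so are its sampling terms at search stages. The deviation term at a search stage is at most the one at the preceding cut, or at most $\epsilon<t$ if there is no such cut. Hence some cut $h_R$ satisfies
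$$\gamma^{h_R-1}D^{R/2}\max(\epsilon,N^{-1/2})\ge t.$$

Use $h_1,\dots,h_R$ to define the rounds. For $h$ in round $j$, put $\lambda_h=t/b_h=t\rho^{j-1}\gamma^{1-h}$. The three conditions just obtained read
$$\lambda_h\le1,\qquad\lambda_{h_j}^2A^{-(h_j-h_{j-1})}\le\frac1N,\qquad\rho\lambda_{h_R}\le\max(\epsilon,N^{-1/2}).\tag{2}$$
Moreover, $\gamma\lambda_{h+1}=\lambda_h$ inside a round, and $\gamma\lambda_{h_j+1}=\rho\lambda_{h_j}$ for $j<R$.

**Construction.** Every state records its stage. Up to stage $h_R$ there are two kinds of state, and every state-action pair carries a label $(c,g,y)$.

- At a *report state* $(g,y)$, the actions are the $A$ symbols. Action $a$ has label $(0,g,ya)$. The initial state is the report state with $g\equiv1$ and $y$ empty.
- A *menu state* $(g_0,c_0,g_1,c_1)$ opens each of the rounds $2,\dots,R$. Its actions are the pairs $(b,a)$ of a bit and one of the $\lfloor A/2\rfloor$ symbols, with one pair repeated if $A$ is odd. Action $(b,a)$ has label $(c_b,g_b,a)$.

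Consider a pair with label $(c,g,y)$ at stage $h$. Its next state and its *signal* $\zeta_w$ are as follows.

| Stage | Next state | Signal $\zeta_w$ |
|---|---|---|
| not the end of a round | $(g,y)$ | $0$ |
| $h_j$ with $j<R$ | the random menu of Lemma 3 | $F_{g,y}(w)-\rho\,\mathbb E\max_b(g_b(w)-c_b)$ |
| $h_R$ | an idle state | $F_{g,y}(w)$ |

The reward is Bernoulli with mean $\frac12+\frac{\lambda_h}{24}(\zeta_w-c)$, independent of the next state. Since $|\zeta_w|\le2$, this mean lies in $[3/8,5/8]$. After stage $h_R$ there is one idle state per stage, with Bernoulli$(1/2)$ rewards. We keep only the finitely many reachable states. Neither the states nor the transitions depend on $w$.

Call this the *exact* instance. In the *rounded* instance, the signal at stage $h_R$ is replaced by $0$ whenever $y$ does not match $w$. We use the rounded instance if $\epsilon\ge N^{-1/2}$, and the exact one otherwise.

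**Linearity.** Let $v_h=\frac12\sum_{i=0}^{H-h}\gamma^i$, which is the value of an idle state. In the exact instance, a pair with label $(c,g,y)$ at stage $h$ has
$$Q^*(s,a)=v_h+\frac{\lambda_h}{24}\big(F_{g,y}(w)-c\big).\tag{3}$$
This is immediate at stage $h_R$. Suppose it holds at stage $h+1$. By Lemma 2, the difference $V^*-v_{h+1}$ then equals $\frac{\lambda_{h+1}}{24}F_{g,y}(w)$ at a report state and $\frac{\lambda_{h+1}}{24}\max_b(g_b(w)-c_b)$ at a menu state. The two relations between $\gamma\lambda_{h+1}$ and $\lambda_h$, with the definition of $\zeta_w$, give (3) at stage $h$.

As a function on the whole cube, the right side of (3) is bounded by $H$ and lies in the span given by Lemma 1. So does the constant $v_h$. Let $\phi(s,a)$ be the vector of its Fourier coefficients divided by $H$, and let $\theta=(H\chi(w))_\chi$, both padded with zeros to length $d$. The features do not depend on $w$. We have $\|\phi\|_2\le1$ by Parseval's identity, $\|\theta\|_2\le H\sqrt d$, and $Q^*=\langle\phi,\theta\rangle$.

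Rounding changes only the mean rewards at stage $h_R$, each by at most $\rho\lambda_{h_R}/24$ (Lemma 3). By (2), the instance in use has deviation at most $\epsilon$. Rounding changes the value of any policy by at most $\gamma^{h_R-1}\rho\lambda_{h_R}/24=t\rho^R/24\le t\rho/24$.

**Change of measure.** Draw the secret $w$ uniformly. Let $\mathbb P_w$ be the law of the learner's observations, and let $\mathbb P_0$ be their law when all signals are replaced by $0$.

Fix a pair at stage $h_j$. Since $\lfloor A/2\rfloor\ge A/3$, its report matches $w$ with probability at most $3A^{-(h_j-h_{j-1})}$. Without a match its signal is zero, by Lemma 3 or by rounding. The one exception is stage $h_R$ of the exact instance, where $|\lambda_{h_R}\zeta_w|\le\rho\lambda_{h_R}\le N^{-1/2}$. By (2), every pair therefore satisfies
$$\mathbb E_w(\lambda_h\zeta_w)^2\le\frac{4\cdot3+1}N=\frac{13}N.$$

The relative entropy of two Bernoulli laws with means in $[3/8,5/8]$ is at most $5$ times the squared difference of the means. The expected query counts under $\mathbb P_0$ do not depend on $w$ and sum to at most $N$. The chain rule gives
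$$\mathbb E_w\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)\le\frac{5\cdot13}{24^2}<\frac18.$$
By the inequalities of Pinsker and Jensen, the average total variation distance between $\mathbb P_0$ and $\mathbb P_w$ is at most $1/4$.

Let $Y$ be the report that the returned policy makes in round 1. Nothing it observes before completing $Y$ depends on $w$, so $Y$ is a randomized function of the learner's observations. Under $\mathbb P_0$ it is independent of $w$ and matches $w$ with probability $A^{-h_1}\le1/2$. Under $\mathbb P_w$ it therefore matches with probability at most $3/4$, on average over $w$.

In the exact instance, (3) shows that the optimal value is $v_1+t/24$. It also shows that the returned policy has value at most $v_1+\frac t{24}\mathbb EF_{1,Y}(w)$. Without a match, $F_{1,Y}(w)\le\rho$. Allowing for rounding in both values, the average loss is at least
$$\frac t{24}\Big(\frac14-3\rho\Big)\ge\frac t{100}.\qquad\square$$

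## Auxiliary Lemmas for the Upper Bound (Theorem 2)

Assume $n'\ge1$. Consider the run of Algorithm 1 for a guess $\bar\epsilon\ge\epsilon$. Let $\psi$ be the cost of its schedule for $(4d,n',\bar\epsilon)$. Every schedule costs at least $n'^{-1/2}$, so $\psi\ge n'^{-1/2}\ge1/n$.

The chosen schedule satisfies $A^{\ell(h)}\le n'$ for all $h\le G$. Otherwise, truncating it at depth $h-1$ would create a truncation term no larger than the sampling term at $h$, contradicting the tie-breaking rule.

Fix a stage $i\le G$ and use the blocks of Section 4. Put $\xi_j=\psi(2\sqrt d)^{-j}$. A stage $h$ in block $j$ has $k(h)\ge j$, so Definition 2 gives
$$\gamma^{h-1}\max\Big(\epsilon,\sqrt{A^{\ell(h)}/n'}\Big)\le\xi_j,\qquad\text{and}\qquad0\le V^*(s_{G+1})\le H\xi_k.\tag{4}$$
The second bound uses the truncation term if $G<H$, and is trivial if $G=H$.

Let $\theta_h^*\in\Theta$ be within $1/n$ of $\theta_h$. By (4), at every stage $h$ of block $j$,
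$$|Q^*(s,a)-\langle\phi(s,a),\theta_h^*\rangle|\le\gamma^{h-1}(\epsilon+1/n)\le2\xi_j.\tag{5}$$

**Lemma 4 (Estimation).** *With probability at least $1-1/n$, the following hold for all $i$ and $j$.*

*(a) $|\hat W_u(\pi,V)-W_u(\pi,V)|\le H\xi_j$ for all $u\in U_j^\circ$ and $\pi\in\Pi_j$. Here $V=0$ if $j=k$, and $V$ is any $V_\theta$ with $\theta\in\Theta$ if $j<k$.*

*(b) $|\langle\hat x(u)-x(u),\theta\rangle|\le\xi_j/2$ for all $j\ge1$, $u\in U_j$ and $\theta\in\Theta$.*

*Proof.* Condition on the data collected before the episodes of a probe $u\in U_j^\circ$. Those episodes are then i.i.d., and every weighted average is unbiased.

Associate each estimated reward with its stage $h$. Associate each estimated function of $s_{h_{j+1}}$ with the last stage $h$ of block $j$, or with $h=i$ if the block is empty. These functions are $I_uV_\theta$ and $I_{u'}\langle\phi,\theta\rangle$. In every case the quantity is bounded by $b=H\sqrt d\,\gamma^{h-1}$, and its weight is at most $A^{\ell(h)}$ and has mean $1$. So the weighted variable is bounded by $bA^{\ell(h)}$ and has second moment at most $b^2A^{\ell(h)}$.

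We have $A^{\ell(h)}\Lambda\le m$. By Bernstein's inequality and (4), with probability at least $1-2e^{-\Lambda}$ the error is at most
$$3b\sqrt{\frac{A^{\ell(h)}\Lambda}m}\le\frac{\gamma^{h-1}}{4\sqrt d}\sqrt{\frac{A^{\ell(h)}}{n'}}\le\frac{\xi_{j+1}}2.$$
This proves (b) for $U_{j+1}$. Summing at most $H+1$ such errors proves (a).

The run samples at most $2H^2d^2$ probes. Each has at most $|\Theta|^H(H+|\Theta|+|\Theta|^3)$ estimated quantities. A union bound finishes the proof when $C_1$ is large enough. $\square$

Define the mean of a probe by $\mu(u_0)=\mathbb E_{u_0}V^*(s_i)$, and by $\mu(u)=\mathbb E_u[I_uQ^*(s_{h_j},a_{h_j})]$ for $u\in U_j$ with $j\ge1$. Define the error at cut $j$ by
$$e_j=\max_{u\in U_j}|\langle x(u),\hat\theta_j-\theta_{h_j}^*\rangle|,\qquad e_{k+1}=0.$$

**Lemma 5 (One decision).** *On the event of Lemma 4, the rule $\hat\pi_i$ adopted at stage $i$ satisfies*
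$$\mathbb E_{u_0}\big[V^*(s_i)-Q^*(s_i,\hat\pi_i(s_i))\big]\le28H^2\psi.$$

*Proof.* Let $u\in U_j^\circ$ and $\pi\in\Pi_j$. Telescoping the Bellman equation gives
$$\mu(u)-W_u(\pi,V^*)=\mathbb E_{u,\pi}\Big[I_u\sum_h\big(V^*(s_h)-Q^*(s_h,a_h)\big)\Big],\tag{6}$$
where the sum is over the search stages of block $j$. Each term is nonnegative. By (5), each is at most $4\xi_j$ when $\pi$ uses the rules $\pi_{\theta_h^*}$. Hence
$$0\le\mu(u)-\max_{\pi\in\Pi_j}W_u(\pi,V^*)\le4H\xi_j.\tag{7}$$

Next let $j<k$, and write $\theta^*=\theta^*_{h_{j+1}}$ and $v=\hat\theta_{j+1}-\theta^*$. Pointwise,
$$-V_{-v}\le\hat V_{j+1}-V_{\theta^*}\le V_v.$$
Both $(u,\pi,v)$ and $(u,\pi,-v)$ belong to $U_{j+1}$. By the definition of their feature vectors,
$$\mathbb E_{u,\pi}\big(V_{\pm v}(s_{h_{j+1}})\big)_+=\langle x(u,\pi,\pm v),\pm v\rangle\le e_{j+1}.\tag{8}$$
Since $I_u\in\{0,1\}$, replacing $\hat V_{j+1}$ by $V_{\theta^*}$ changes $W_u$ by at most $e_{j+1}$. By (5), replacing $V_{\theta^*}$ by $V^*$ changes it by at most $2\xi_{j+1}\le H\xi_j$. With Lemma 4(a), we obtain
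$$|\hat W_u(\pi,\hat V_{j+1})-W_u(\pi,V^*)|\le2H\xi_j+e_{j+1}.\tag{9}$$
For $j=k$, the same bound follows from Lemma 4(a) and (4).

Now let $j\ge1$. By (7) and (9), $|\hat\mu(u)-\mu(u)|\le6H\xi_j+e_{j+1}$ on $U_j^\circ$. With (5) and Lemma 4(b), this gives
$$|\langle\hat x(u),\theta_{h_j}^*\rangle-\hat\mu(u)|\le9H\xi_j+e_{j+1}\qquad(u\in U_j^\circ).$$
The minimizer $\hat\theta_j$ satisfies the same bound. Apply the core property to $\hat\theta_j-\theta^*_{h_j}$, and then use Lemma 4(b) to pass from $\hat x$ to $x$. The result is
$$e_j\le2\sqrt d\,(9H\xi_j+e_{j+1})+\xi_j\le2\sqrt d\,(10H\xi_j+e_{j+1}).$$
Unrolling gives $e_1\le10H\sum_{j=1}^k(2\sqrt d)^j\xi_j\le10H^2\psi$.

Suppose $i$ is a search stage. By (7) and (9), the policy $\pi$ selected in Step 3 has
$$\mu(u_0)-W_{u_0}(\pi,V^*)\le4H\psi+2(2H\psi+e_1)\le28H^2\psi.$$
By (6), this also bounds the term for stage $i$.

Suppose $i$ is a cut, and put $v=\hat\theta_1-\theta_i^*$. By (5), the action that is greedy for $\hat\theta_1$ is suboptimal at $s$ by at most $4\xi_1+V_v(s)+V_{-v}(s)$. By (8), the expectation of this is at most $4\xi_1+2e_1\le28H^2\psi$. $\square$

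## Proof of Theorem 2

If $n'<1$, then $\Psi(4d,n')=1$, and the bound holds because the loss is at most $H$. Assume $n'\ge1$.

Let $\Gamma\le\log_2n+2$ be the number of guesses. We have $\Gamma\le\Lambda$ when $C_1$ is large enough. The algorithm plays at most $\Gamma(2H^2d^2+1)m$ episodes, which is at most $n$ when $C$ is large enough.

Let $\bar\epsilon$ be the least guess that is at least $\epsilon$. Then $\bar\epsilon\le\max(2\epsilon,1/n)$. Since $1/n\le n'^{-1/2}$, the schedule for this guess has cost $\psi\le2\Psi(4d,n')$.

By telescoping, the policy built from this schedule has loss at most
$$\sum_{i\le G}\mathbb E\big[V^*(s_i)-Q^*(s_i,a_i)\big]+\mathbb EV^*(s_{G+1}).$$
On the event of Lemma 4, the sum is at most $28H^3\psi$ by Lemma 5. The last term is at most $H\psi$ by the definition of the cost. Failure of the event adds at most $H/n\le H\psi$ in expectation. The expected loss of this policy is therefore at most $30H^3\psi\le60H^3\Psi(4d,n')$.

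In line 3 of the algorithm, each of the $\Gamma$ averages has variance at most $H^2/(4m)$. The largest absolute error thus has expectation at most $\frac H2\sqrt{\Gamma/m}$. The selection adds at most twice this amount, and $H\sqrt{\Gamma/m}\le Hn'^{-1/2}\le H\Psi(4d,n')$. $\square$

## Proof of Corollary 1

**Lower bound.** If $\mathcal L(n)\le\delta$, then by Theorem 1 some schedule has cost below $1$ for $(D,Hn)$. As $\gamma=1$, it has depth $H$. Let it have $k$ cuts, and let $\ell_j$ be the number of search stages $h$ with $k(h)=j$. Then
$$\epsilon D^{k/2}\le1,\qquad\sum_{j=0}^k\ell_j=H-k,\qquad D^jA^{\ell_j}\le Hn\quad(0\le j\le k).$$
The geometric mean of the last inequalities gives $Hn\ge D^{k/2}A^{(H-k)/(k+1)}\ge S(D,\epsilon)/A$.

**Upper bound.** Put $\delta'=\delta/(61H^3)$. Let $k$ attain the minimum in $Z=S(4d,\epsilon/\delta')$. The numbers $x_j=\log_A(Z/(4d)^j)$, $0\le j\le k$, decrease and sum to $H$. So the nonnegative ones sum to at least $H$.

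Begin with $\lfloor x_0\rfloor+1$ search stages. For each $j\in\{1,\dots,k\}$ with $x_j\ge0$, append a cut and $\lfloor x_j\rfloor$ search stages. This lists at least $H$ stages, of which we keep the first $H$. The schedule has at most $k$ cuts and satisfies $(4d)^{k(h)}A^{\ell(h)}\le AZ$. Its cost is at most $\delta'$ once $n'\ge AZ/\delta'^2$. Theorem 2 now gives the claim, since $\log Z\le H\log A$.

**Part (a).** Choose $q$ with $2\kappa\frac{q+2}{q-2}<\lceil2\kappa\rceil$. Let $C_\kappa$ and $H$ be large. Then the hypothesis of Theorem 1 holds, and in both occurrences of $S$ the constraint becomes $k\le\lceil2\kappa\rceil-1$. Both bounds then equal $A^{H/\lceil2\kappa\rceil}$ up to a factor $d^{O(1+\kappa)}=A^{o(H)}$.

**Part (b).** Let $q\to\infty$ slowly. Then $\log D$ and $\log4d$ are both $(1+o(1))\log d$. The hypotheses give $\log d=o(z)$, so polynomial factors in $d$ and $H$ are negligible, whether they multiply $S$ or $\epsilon$. With $x=\frac{k+1}2\log d$,
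$$\log\big(A^{H/(k+1)}d^{k/2}\big)=x+\frac{z_*^2}x-\frac12\log d.$$
The constraint is $x\le\log(1/\epsilon)+\frac12\log d$, and $x$ ranges over a grid of spacing $o(z)$. The function $x+z_*^2/x$ decreases up to $z_*$ and increases afterwards. The constrained minimum is therefore $(1+o(1))(z+z_*^2/z)$. $\square$

## Proof of Corollary 2

**Upper bound.** Put $\delta'=\delta/(61H^3)$, so that $\epsilon\le\delta'$. Note that $A^L=\gamma^{-\beta L}$ for every $L$.

- If $c\le1/2$, let $L$ be least with $\gamma^L\le\delta'$. Then $L<H$ for large $d$. Use depth $L$ and no cuts.
- If $c>1/2$, let $L$ be least with $2\sqrt d\,\gamma^L\le1$. Use depth $H$ and cuts at $L+1,2L+1,\dots$.

In both cases $\gamma^{h-1}(4d)^{k(h)/2}\le1$ and $A^{\ell(h)}\le A^L=d^{\beta\min(c,1/2)+o(1)}$. The cost is at most $\delta'$ once $n'\ge A^L/\delta'^2$, and Theorem 2 applies.

**Lower bound.** Fix $0<c'<\min(c,1/2)$ and let $n=\lceil d^{\beta c'}\rceil$. Let $L$ be least with $A^L\ge Hn$, so that $\gamma^L=d^{-c'+o(1)}$. Choose a fixed $q$ so large that $\gamma^L\sqrt D\ge d^\omega$ for some $\omega>0$ and all large $d$. We show that every schedule costs at least $\gamma^L$ for $(D,Hn)$.

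If $\ell(h')<L$ for all $h'\le h$, then $k(h)\ge\lfloor h/L\rfloor$, and so
$$\gamma^hD^{k(h)/2}\ge\gamma^Ld^{\,\omega\lfloor h/L\rfloor}.\tag{10}$$
There are three cases.

- Some $h\le G$ has $\ell(h)\ge L$. Take the first such $h$ and apply (10) to $h-1$. The sampling term at $h$ is at least $\gamma^L$.
- There is no such $h$, and $G<H$. By (10), the truncation term is at least $\gamma^L$.
- There is no such $h$, and $G=H$. By (10), the sampling term at $H$ is at least $\gamma^Ld^{\omega\lfloor H/L\rfloor}/\sqrt{Hn}$. This is at least $\gamma^L$ for large $d$, because $H/L\to\infty$.

Theorem 1 gives $\mathcal L(n)\ge\gamma^L/100>\delta$ for large $d$. Hence $n^*(\delta)>d^{\beta c'}$, and $c'$ may be taken arbitrarily close to $\min(c,1/2)$. $\square$
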